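\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of the Refusal Option in Rank-Minimizing Assignment under Symmetric Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

When agents may refuse their assignments, the uniform rank-minimizing mechanism rewards them for listing objects that they do not want, and refused objects go to waste (Okumura, 2024). We ask how much of rank minimization can be kept if truth-telling must be optimal for every agent whose beliefs are symmetric across objects. Let there be $m$ object types of equal capacity. When there are enough seats, we give a fair and ex post efficient mechanism that is truthful in this sense and whose expected average rank exceeds the minimum by at most $\pi^2/6$ at every preference profile. It completes the submitted lists at random, minimizes the total rank, and then runs top trading cycles. When seats are lacking for a fraction $\delta$ of the agents, the best ratio to the minimum total rank that any truthful mechanism can guarantee is $1+\min\{\delta m,\sqrt{(1-\delta)m}\}$, up to absolute constant factors. Among ex post efficient mechanisms, the best ratio has order $1+\min\{\delta,1-\delta\}m$, and our mechanism attains this order.

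\newpage

\section{Introduction}

Authorities that assign students to schools or workers to jobs often judge the result by the average rank of the assigned objects. The uniform rank-minimizing mechanism (hereafter, URM) optimizes this criterion directly, by drawing uniformly among the assignments with the smallest total reported rank. It is not strategy-proof. Its main strategic justification is that, when all objects must be ranked, truth-telling is optimal for an agent whose beliefs treat the objects symmetrically (Featherstone, 2020; Nikzad, 2022). The URM thus combines a performance guarantee at every preference profile with an incentive guarantee for poorly informed agents.

Okumura (2024) shows that this combination breaks down when agents can turn down an offer and take an outside option. Lengthening one's list with unwanted objects is then riskless, and it can dominate truth-telling. Refused objects may remain empty although other agents want them. He modifies the mechanism to discourage long lists, but finds that agents may then profit from short ones. His paper closes by suggesting that other mechanisms be considered, and that refused objects be reallocated.

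We study what can be achieved by any mechanism. Call a mechanism truthful if, with the refusal option, truth-telling stochastically dominates every other report under every symmetric belief. This excludes gains from lengthening, shortening and reordering a list, and the authority need not know how outside options are distributed. We measure performance at every preference profile, however correlated the preferences are. For this introduction, suppose that the $m$ object types have equal capacities.

Our first main result is that the conflict nearly disappears when there are enough seats. We construct a truthful, fair and ex post efficient mechanism whose expected average rank is at most the minimum plus $\pi^2/6\approx 1.64$ (Theorems 1 and 2). The bound depends neither on the size of the market nor on the profile. By comparison, even with enough seats, the loss can be proportional to $m$ under best responses to the URM, under the probabilistic serial mechanism, and under every strategy-proof mechanism.

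The mechanism has three steps. The authority extends every list to a complete one in a random order, so that lengthening a list brings no advantage. It applies the URM to the extended lists. Finally, it lets the agents trade the resulting offers by top trading cycles, using their original lists. Random extensions are cheap to accommodate because they spread the artificial demand over seats that would otherwise be vacant. The last step removes the waste, but it could tempt agents to manipulate their initial offers. We show that it does not, by an argument that uses the linearity of the total rank.

Our second main result determines the cost of truthfulness for all market sizes, up to absolute constant factors (Theorems 3 and 4). Suppose that seats are lacking for a fraction $\delta$ of the agents. The best possible ratio to the minimum total rank has order
\begin{equation*}
1+\min\{\delta m,\sqrt{(1-\delta)m}\}
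\end{equation*}
among truthful mechanisms, and order $1+\min\{\delta,1-\delta\}m$ among those that are also ex post efficient. With two agents per seat, for example, these orders are $\sqrt m$ and $m$. Thus, although rank minimization implies Pareto efficiency, approximating it as well as incentives allow can require Pareto inefficiency. We also give a market in which a loss of order $\sqrt m$ occurs in every Bayesian equilibrium of every procedure without transfers, whatever reallocation rounds it contains (Proposition 4).

\subsection*{Related Literature}

The closest studies are Featherstone (2020) and Okumura (2024). The former introduces rank efficiency and analyzes low-information environments, where he identifies the incentive to extend one's list. The latter establishes the dominance results described above. Nikzad (2022) proves that the URM is Bayesian incentive compatible in uniform markets with complete lists. Ortega and Klein (2023) document its advantage over the standard mechanisms, Troyan (2024) studies its obvious manipulability, and Tasnim et al.\ (2024) study manipulations in simulated and real markets. Our results concern how closely the minimum total rank can be approached once outside options must also be reported truthfully.

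Symmetric beliefs in matching markets go back to Roth and Rothblum (1999). Majumdar and Sen (2004) in voting, and Dasgupta and Mishra (2022) in random assignment, derive incentive compatibility under the uniform prior from neutrality and a monotonicity condition. Our Lemma 1 adapts that reasoning to lists of varying length.

Worst-case guarantees for ordinal mechanisms are studied by Chakrabarty and Swamy (2014) for a different rank criterion, and by Bogomolnaia and Moulin (2015) and Noda (2020) for the number of assigned agents. Basteck and Ehlers (2026) study waste under strategy-proofness. Feigenbaum et al.\ (2020) analyze reassignment after late cancellations. Honarvar et al.\ (2026) design optimal mechanisms with private outside options in a continuum market where all agents rank the positions alike.

We use two known results. One is the top trading cycles mechanism of Abdulkadiro\u{g}lu and S\"{o}nmez (1999, 2003). The other is Parisi's formula for the random assignment problem, proved by Linusson and W\"{a}stlund (2004) and Nair et al.\ (2005). The connection between that problem and ranks in uniform markets appears in Parviainen (2004) and in Ortega and Klein (2023).

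\section{Model}

Let $\mathcal{A}$ be a set of $n$ agents and $\mathcal{O}$ a set of $m\geq 2$ object types, which we simply call objects. Object $o$ has $q_o\geq 1$ seats, and $Q=\sum_o q_o$. The \textbf{outside option} $\varnothing\notin\mathcal{O}$ is available to everyone. We write
\begin{equation*}
\delta=\frac{\max\{n-Q,0\}}{n},\qquad \kappa=\frac{m\max_o q_o}{Q}.
\end{equation*}
Thus, $\delta$ is the \textbf{shortage}, and $\kappa$ is the ratio of the largest capacity to the average one. If capacities are equal, then $\kappa=1$.

A \textbf{list} is a sequence $p_a=(p_a^1,\ldots,p_a^{\ell})$ of distinct objects, with $0\leq\ell\leq m$. It gives the acceptable objects in decreasing order of preference, and it is \textbf{complete} if $\ell=m$. We write $\ell_a$ for the length of $p_a$, and $r_a$ for the true list of agent $a$. As in Okumura (2024), the ranks are $R(p_a^k,p_a)=k$ and $R(\varnothing,p_a)=\ell_a+1$.

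An \textbf{assignment} is a map $y:\mathcal{A}\to\mathcal{O}\cup\{\varnothing\}$ that respects the capacities. It is \textbf{acceptable} for a profile $p$ if every agent receives a listed object or $\varnothing$. Its total rank is
\begin{equation*}
RV(y,p)=\sum_{a\in\mathcal{A}}R(y(a),p_a).
\end{equation*}
For a lottery, $RV$ denotes the expected total rank. Let $RV^*(p)$ be the minimum over acceptable assignments. An assignment attaining it is \textbf{rank-minimizing}. Such an assignment seats at most $\min\{n,Q\}$ agents, and each of them gains at most $m$ ranks over $\varnothing$. Hence every acceptable $y$ satisfies
\begin{equation}
n\leq RV^*(p)\leq RV(y,p)\leq RV^*(p)+m\min\{n,Q\}. \label{trivial}
\end{equation}

A \textbf{mechanism} $f$ maps each capacity vector $q$ and profile $p$ to a lottery $f(p)$ over acceptable assignments; we usually suppress $q$.\footnote{Okumura (2024) also lets agents order their unacceptable objects, and lets mechanisms assign them. This does not affect our results. Given such a mechanism, one can supply the missing orders uniformly at random and replace unlisted objects by $\varnothing$. Truthfulness and any guarantee on the total rank after refusals are preserved.} Let $f_a$ denote the random outcome of agent $a$. A mechanism is \textbf{fair} if agents with identical lists receive identical lotteries. It is \textbf{neutral} if relabeling the objects in $(q,p)$ relabels the outcome in the same way. It is \textbf{ex post efficient} if it selects only Pareto efficient assignments. In that case, no realized assignment leaves empty a seat that some agent prefers to her own outcome.

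A \textbf{state} for agent $a$ is a pair $\omega=(q,p_{-a})$. A \textbf{symmetric belief} is a distribution over states that is invariant under all relabelings of the objects. The reports of the others may be arbitrarily correlated, and their lengths may be known to $a$. If capacities are equal, then $a$ may also know them. Otherwise, symmetry requires that she not know which object has which capacity.

After the mechanism is run, an agent with the \textbf{refusal option} replaces any truly unacceptable object by $\varnothing$. Therefore, given a belief, truth-telling first-order stochastically dominates reporting $p_a$ if and only if
\begin{equation}
\Pr\left[f_a(r_a,\omega)\in\{r_a^1,\ldots,r_a^k\}\right]\geq
\Pr\left[f_a(p_a,\omega)\in\{r_a^1,\ldots,r_a^k\}\right] \label{ic}
\end{equation}
for every $k$ up to the length of $r_a$. We call $f$ \textbf{truthful} if (\ref{ic}) holds for all $a$, $r_a$, $p_a$, $k$ and all symmetric beliefs. Throughout the paper, the word has this meaning only.

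We close this section with two technical results. Let $x_k^{\ell}(\omega)$ be the probability that $a$ receives the $k$th object on her list when the state is $\omega$ and she reports a uniformly random list of length $\ell$.

\begin{lemma}
Let $f$ be neutral. Suppose that for every agent and every state $\omega$ there are numbers $x_1(\omega)\geq\cdots\geq x_m(\omega)$ such that $x_k^{\ell}(\omega)=x_k(\omega)$ whenever $k\leq\ell$. Then $f$ is truthful.
\end{lemma}

All proofs are in the Appendix.

The \textbf{random completion} $\hat p_a$ of $p_a$ appends the unlisted objects in a uniformly random order. Completions are independent across agents. For $S\subseteq\mathcal{A}$, let $RV^*(\hat p_S)$ be the minimum total rank when only the agents in $S$ are present, with their completed lists.

\begin{lemma}
Let $y$ be acceptable for $p$, and let $S\subseteq\mathcal{A}$ satisfy $|S|\leq Q$. Then
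\begin{equation*}
\mathbb{E}\,RV^*(\hat p_S)\leq\sum_{a\in S}R(y(a),p_a)+\frac{\pi^2}{6}\kappa|S|.
\end{equation*}
\end{lemma}

Completion takes the outside option away from the agents who would have used it. The lemma says that all of them can be seated at little cost, even if the vacant seats are just enough to hold them.

\section{Rank-minimizing Mechanism}

The \textbf{URM}, denoted by $f^U$, draws a rank-minimizing assignment uniformly at random. Following Okumura (2024), an \textbf{outside option demotion strategy (ODS)} reports a complete list that begins with $r_a$. An \textbf{outside option promotion strategy (OPS)} reports a proper initial segment of $r_a$.

The following benchmark is essentially due to Featherstone (2020) and Okumura (2024, Theorem 1). We include a proof in our notation.

\begin{proposition}
Under $f^U$ and any symmetric belief, (\ref{ic}) holds for every report $p_a$ that contains only truly acceptable objects. With the refusal option, every ODS stochastically dominates every report, at least weakly.
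\end{proposition}

Thus, if assignments are binding and agents are unwilling to risk an unacceptable object, exact rank minimization causes no incentive problem under symmetric beliefs. The refusal option removes that risk. The resulting loss can be large even when $\delta=0$.

\subsubsection*{Example 1}

Let $n=m=2j$ and $q_o=1$ for all $o$. Fix an order $o_1,\ldots,o_m$ of the objects, and divide the agents into $j$ pairs. In pair $i$, one agent accepts only $o_i$. The other has the complete list that begins with $o_i$ and continues in the fixed order. Giving $o_i$ to the latter agent yields an average rank of $3/2$.

Now let each agent with a single acceptable object copy the list of her partner. This is an ODS, and hence a best response to any symmetric belief. Let $W$ be the number of agents with truly complete lists who miss their first choices. By fairness, $\mathbb{E}W\geq j/2$. These agents receive distinct objects, and the rank of each such object is at least its index. Their ranks therefore sum to at least $W^2/2$, and the expected average rank is at least $m/32$.

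\bigskip

One might try to eliminate the gains from ODSs and OPSs against all reports of the others. Then an agent's chance of her first choice must be the same whether she lists it alone or at the head of a complete list. Every strategy-proof mechanism has this property, as does the probabilistic serial mechanism of Bogomolnaia and Moulin (2001). The property forces a loss of the same order as in Example 1.

\begin{proposition}
Let $n=m$ be even and $q_o=1$ for all $o$. Suppose that, whatever the others report, an agent receives the first object of any complete list with the same probability as when she lists that object alone. Then $RV(f(p),p)\geq(m/108)RV^*(p)$ for some $p$.
\end{proposition}

This is why we retain symmetric beliefs. Even under such beliefs, a loss per agent that is bounded away from zero cannot always be avoided.

\begin{proposition}
Let $m=3$, $q_o=4j$ for all $o$, and $n=Q$. If $f$ is truthful and $RV(f(p),p)\leq RV^*(p)+\varepsilon n$ for all $p$, then $\varepsilon\geq 1/96-1/(4j)$.
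\end{proposition}

\section{Refusal Option}

We first recall the \textbf{top trading cycles mechanism (TTC)}. Regard $\varnothing$ as an object with $n$ seats, and give every object a strict priority order over the agents. Each remaining agent points to her best object with a remaining seat, and each such object points to its highest remaining agent. The agents in a cycle take the seats to which they point and leave. This is repeated until no agent remains.

\begin{remark}
For fixed priorities, TTC is strategy-proof and Pareto efficient (Abdulkadiro\u{g}lu and S\"{o}nmez, 2003).
\end{remark}

The \textbf{completed rank-minimizing mechanism} $f^C$ is defined as follows.

\begin{description}
\item[Step 1.] Draw a uniformly random set $S$ of $\min\{n,Q\}$ agents. Complete their lists at random.

\item[Step 2.] Apply the URM to the agents in $S$ with their completed lists. Call the result $y$, and say that $a\in S$ \textbf{holds} $y(a)$.

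\item[Step 3.] Draw a uniformly random order of all agents. At each object, give priority to its holders and then to the other agents, ordering each group by this draw. Run TTC for all agents with their \emph{original} lists.
\end{description}

When there are enough seats, $S=\mathcal{A}$. Step 1 then amounts to playing a random ODS on behalf of every agent, and Step 3 reallocates the seats that would have been refused. We now state our first main results.

\begin{theorem}
For any capacities, $f^C$ is truthful, fair and ex post efficient.
\end{theorem}

In particular, neither an ODS nor an OPS is profitable under a symmetric belief. If capacities are equal, it also follows that truth-telling is not strictly dominated with the refusal option in the sense of Okumura (2024). Indeed, a dominating report would violate (\ref{ic}) under the uniform belief over all $p_{-a}$.

The delicate point is to show that position $k$ of a list is at least as likely to be obtained as position $k+1$. The usual argument exchanges the two entries. Here, that exchange may alter the assignment in Step 2, and with it the trading opportunities in Step 3. We instead move the first entry to the end of the completed list. The rank of every other object falls by exactly one. If the agent did not hold her first entry, then Step 2 is unaffected, and she obtains the same object one position earlier.

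\begin{theorem}
For any capacities and every profile $p$,
\begin{equation*}
\frac{RV(f^C(p),p)}{n}\leq\frac{RV^*(p)}{n}+\frac{\pi^2}{6}\kappa(1-\delta)+\delta m.
\end{equation*}
In particular, if capacities are equal and $n\leq Q$, then the expected average rank exceeds the minimum by at most $\pi^2/6$. Moreover, $f^C(p)$ is rank-minimizing whenever some rank-minimizing assignment for $p$ gives $\varnothing$ to nobody.
\end{theorem}

In Example 1, the expected average rank under $f^C$ is thus below $3.15$ for every $m$. By Proposition 3, no truthful mechanism can replace $\pi^2/6$ by a term that vanishes as $n$ grows.

The bound deteriorates as the shortage increases. We next determine how much of this deterioration is unavoidable. Fix $n$, $m$ and a common capacity for all objects. Let
\begin{equation*}
\rho=\inf_{f\text{ truthful}}\ \max_p\frac{RV(f(p),p)}{RV^*(p)},
\end{equation*}
and let $\rho^E$ be the same infimum over truthful and ex post efficient mechanisms. Fairness is not required in either definition. If agents never listed unacceptable objects, both quantities would equal one by Proposition 1. In this sense, $\rho$ is the \textbf{price of the refusal option}.

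\begin{theorem}
For all $n$, $m$ and every common capacity,
\begin{equation*}
\frac{1}{28}\min\left\{\delta m,\sqrt{(1-\delta)m}\right\}\leq\rho\leq 3+20\min\left\{\delta m,\sqrt{(1-\delta)m}\right\}.
\end{equation*}
The upper bound is achieved by a fair mechanism.
\end{theorem}

\begin{theorem}
For all $n$, $m$ and every common capacity,
\begin{equation*}
\frac{1}{1152}\min\{\delta,1-\delta\}\,m\leq\rho^E\leq 3+\min\{\delta,1-\delta\}\,m.
\end{equation*}
The upper bound is achieved by $f^C$.
\end{theorem}

Since $\rho$ and $\rho^E$ are at least one, these theorems determine both up to absolute constant factors.

To see where the square root comes from, suppose that $Q$ agents have complete lists and $Q$ agents accept one object each. The authority would like to seat the former group. If a complete list wins some position with probability $t$, then an agent in the latter group can secure probability $t$ by placing her object there. Serving these agents displaces about $tQ$ agents of the former group, at a cost of about $m$ each. If, on the other hand, no position is won with probability above $t$, then the typical rank in the former group is at least of order $1/t$. The sum $tm+1/t$ is at least $2\sqrt m$. To attain this order, the authority must disregard small differences in rank. Pareto efficiency prevents it from doing so.

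The order $\sqrt m$ can persist when the authority knows the distribution of preferences and may use any procedure.

\begin{proposition}
Let the common capacity be at least $m$, and let $n=2Q$. Independently, each agent has a uniformly random complete list with probability $1/2$, and a uniformly random list of length one otherwise. Represent each list by any von Neumann--Morgenstern utility function consistent with it. Consider any game without transfers that ends in an assignment, after which each agent may take $\varnothing$ instead. In every Bayesian Nash equilibrium, the expected total rank is at least $(\sqrt m/12)\,\mathbb{E}\,RV^*(r)$.
\end{proposition}

\section{Concluding Remarks}

Under symmetric beliefs and equal capacities, the severity of the trade-off found by Okumura (2024) is governed by the shortage of seats. With a seat for every applicant, random completion and reallocation restore truth-telling and ex post efficiency, at a cost of at most $\pi^2/6$ ranks per agent. With a shortage bounded away from zero and one, the best guaranteed ratio has order $\sqrt m$, and it has order $m$ if ex post efficiency is required.

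These conclusions have limits. Our incentive guarantee does not cover agents who know which objects are popular, and Proposition 2 shows that it cannot be extended to all beliefs while keeping a bounded loss. We prove ex post efficiency, but not ordinal efficiency or the ex ante non-wastefulness considered by Okumura (2024). Whether these can be added to Theorems 1 and 2 remains open. So do the best additive constant and the order of the optimal ratio for very unequal capacities.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 1999. House allocation with existing tenants. Journal of Economic Theory 88, 233--260.

\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. School choice: A mechanism design approach. American Economic Review 93(3), 729--747.

\item Basteck, C., Ehlers, L. 2026. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.

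\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random assignment problem. Journal of Economic Theory 100, 295--328.

\item Bogomolnaia, A., Moulin, H. 2015. Size versus fairness in the assignment problem. Games and Economic Behavior 90, 119--127.

\item Chakrabarty, D., Swamy, C. 2014. Welfare maximization and truthfulness in mechanism design with ordinal preferences. Proceedings of ITCS 2014. arXiv:1312.1831.

\item Dasgupta, S., Mishra, D. 2022. Ordinal Bayesian incentive compatibility in random assignment model. Review of Economic Design 26. arXiv:2009.13104.

\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker objective. Working paper, University of Pennsylvania.

\item Feigenbaum, I., Kanoria, Y., Lo, I., Sethuraman, J. 2020. Dynamic matching in school choice: Efficient seat reassignment after late cancellations. Management Science 66(11), 5341--5361.

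\item Honarvar, M., Krysta, J., Tang, E. 2026. Vertical assignment with outside options. arXiv:2602.10428.

\item Linusson, S., W\"{a}stlund, J. 2004. A proof of Parisi's conjecture on the random assignment problem. Probability Theory and Related Fields 128, 419--440.

\item Majumdar, D., Sen, A. 2004. Ordinally Bayesian incentive compatible voting rules. Econometrica 72(2), 523--540.

\item Nair, C., Prabhakar, B., Sharma, M. 2005. Proofs of the Parisi and Coppersmith--Sorkin random assignment conjectures. Random Structures and Algorithms 27(4), 413--444.

\item Nikzad, A. 2022. Rank-optimal assignments in uniform markets. Theoretical Economics 17, 25--55.

\item Noda, S. 2020. Size versus truncation robustness in the assignment problem. Journal of Mathematical Economics 87, 1--5.

\item Okumura, Y. 2024. Strategic analysis of fair rank-minimizing mechanisms with agent refusal option. arXiv preprint, first posted August 2024.

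\item Ortega, J., Klein, T. 2023. The cost of strategy-proofness in school choice. Games and Economic Behavior 141, 515--528.

\item Parviainen, R. 2004. Random assignment with integer costs. Combinatorics, Probability and Computing 13, 103--113.

\item Roth, A.E., Rothblum, U.G. 1999. Truncation strategies in matching markets: In search of advice for participants. Econometrica 67(1), 21--43.

\item Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M. 2024. Strategic manipulation of preferences in the rank minimization mechanism. Autonomous Agents and Multi-Agent Systems 38(2), 44.

\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing mechanisms. Journal of Mathematical Economics 113, 103015.
\end{description}

\newpage

\section*{Appendix}

\subsection*{Proof of Lemma 1}

Let $\omega$ be drawn from a symmetric belief, and let $p_a$ have length $\ell$. For every relabeling $\tau$, neutrality and then symmetry give
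\begin{equation*}
\Pr[f_a(p_a,\omega)=p_a^k]=\Pr[f_a(\tau p_a,\tau\omega)=\tau p_a^k]=\Pr[f_a(\tau p_a,\omega)=\tau p_a^k].
\end{equation*}
Averaging over $\tau$, we obtain, for any neutral mechanism,
\begin{equation}
\Pr[f_a(p_a,\omega)=p_a^k]=\mathbb{E}\,x_k^{\ell}(\omega). \label{avg}
\end{equation}
Under the hypothesis, the right side is $\bar x_k=\mathbb{E}\,x_k(\omega)$, which is independent of the report and nonincreasing in $k$. Hence no report gives any set of $k$ objects a probability above $\bar x_1+\cdots+\bar x_k$. Truth-telling gives exactly this probability to the $k$ best objects.

\subsection*{Proof of Lemma 2}

We use Parisi's formula (Linusson and W\"{a}stlund, 2004; Nair et al., 2005): in a $v\times v$ matrix of independent exponential variables with mean one, the expected minimum cost of a perfect matching of rows to columns is $\sum_{i=1}^v i^{-2}$, which is less than $\pi^2/6$.

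Let $s=|S|$, $U=\{a\in S:y(a)=\varnothing\}$ and $u=|U|$. The agents in $S\setminus U$ keep their objects, whose ranks are unchanged by completion. If $u=0$, we are done. Suppose $u\geq1$.

Let $\bar q=\max_o q_o$. Give every object $\bar q$ tickets, and call $q_o-|\{a\in S:y(a)=o\}|$ of the tickets of $o$ \emph{vacant}. There are $v=Q-s+u\geq u$ vacant tickets. Since $u\leq s\leq Q$, we have $u/v\leq s/Q$.

For each $a\in U$ and each of the $m\bar q$ tickets $t$, draw an independent exponential score $\eta_{at}$ with mean one. Order the unlisted objects of $a$ by the smallest score among their tickets. All objects have equally many tickets, so this generates independent random completions.

Let $\mu$ match $U$ to distinct vacant tickets with the smallest total score. It is almost surely unique. Put $Z_a=\eta_{a\mu(a)}$. Add $v-u$ independent rows to obtain a square matrix. By symmetry, the original rows account for a fraction $u/v$ of its expected optimal cost. Therefore,
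\begin{equation}
\mathbb{E}\sum_{a\in U}Z_a\leq\frac{u}{v}\cdot\frac{\pi^2}{6}\leq\frac{s}{Q}\cdot\frac{\pi^2}{6}. \label{parisi}
\end{equation}

Give each $a\in U$ the object of ticket $\mu(a)$. Let $N_a$ be the number of tickets $t$, vacant or not, with $\eta_{at}<Z_a$. If the object is in $p_a$, its rank is at most $\ell_a$. Otherwise, every unlisted object ahead of it has a ticket counted in $N_a$. In both cases, its rank in $\hat p_a$ is at most
\begin{equation*}
\ell_a+1+N_a=R(y(a),p_a)+N_a.
\end{equation*}

It remains to bound $N_a$. Condition on the scores of the other agents. For a vacant ticket $t$, let $c_t$ be the smallest total score with which they can be matched to vacant tickets other than $t$. Then $\mu(a)$ minimizes $\eta_{at}+c_t$ over vacant $t$. Condition further on $\mu(a)=t$ and $Z_a=z$. For another vacant ticket $t'$, the score $\eta_{at'}$ is now exponential conditioned to exceed $z+c_t-c_{t'}$. The scores of nonvacant tickets are unaffected. Thus every other score is below $z$ with conditional probability at most $1-e^{-z}\leq z$. It follows that $\mathbb{E}N_a\leq m\bar q\,\mathbb{E}Z_a$. By (\ref{parisi}), $\sum_{a\in U}\mathbb{E}N_a\leq(\pi^2/6)\kappa s$.

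\subsection*{Proof of Proposition 1}

First, appending objects to a list does not lower the probability of any object already listed. We follow Okumura's counting argument. Let $p'$ be obtained from $p$ by extending $p_a$, and let $Y'$ and $Y$ be the corresponding sets of rank-minimizing assignments. We may assume that some member of $Y$ seats $a$.

Let $\phi$ replace an appended object assigned to $a$ by $\varnothing$, and change nothing else. Then $RV(\phi(y),p)\leq RV(y,p')$, with equality if $y(a)$ is in $p_a$. Hence $RV^*(p)=RV^*(p')$, every member of $Y$ that seats $a$ belongs to $Y'$, and $\phi(Y')\subseteq Y$. Two members of $Y'$ cannot differ only in the outcome of $a$, so $\phi$ is injective on $Y'$. Thus $|Y'|\leq|Y|$, which proves the assertion.

Second, $x_k^{\ell}(\omega)\geq x_{k+1}^{\ell}(\omega)$ for $k<\ell$. Indeed, if some minimizer gives $a$ the object $p_a^{k+1}$, then all minimizers give her this object after entries $k$ and $k+1$ are exchanged. The exchange is a bijection on lists of length $\ell$.

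By the first observation, a report containing only truly acceptable objects is weakly improved by appending the remaining truly acceptable objects. By the second observation and (\ref{avg}), it is then weakly improved by putting them in the true order. With the refusal option, the same two steps improve any report to a complete list and then to an ODS. By (\ref{avg}), all ODSs give the same probabilities to the truly acceptable objects.

\subsection*{Proof of Proposition 2}

Let $m=2j$, order the objects as $o_1,\ldots,o_m$, and divide the agents into $j$ pairs. For pair $i$, the \emph{rigid} list begins with $o_i$ and continues through all other objects in the fixed order. The \emph{flexible} list is a complete list beginning with $o_i,o_{j+i}$. Independently for each pair, choose one of three cases with equal probabilities: both agents are flexible, only the first is rigid, or only the second is rigid. Every resulting profile has $RV^*\leq3j$.

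Fix the reports of the other pairs. By hypothesis, an agent's probability of $o_i$ does not change when she alone switches from flexible to rigid. When both are flexible, their two probabilities sum to at most one. Therefore, with probability at least $1/3$, pair $i$ contains a rigid agent who misses $o_i$.

The number $W$ of such agents satisfies $\mathbb{E}W\geq j/3$. They receive distinct objects, each with rank at least its index, or $\varnothing$, which has rank $m+1$. Their ranks sum to at least $W^2/2$. The expected total rank is thus at least $j^2/18$, and the ratio is at least $j/54=m/108$ at some profile.

\subsection*{Proof of Proposition 3}

Averaging $f$ over relabelings of agents and objects preserves both hypotheses. We may therefore assume that $f$ is fair and neutral. Let $p_{-a}$ contain $4j-1$ copies of each of $(o_1,o_2,o_3)$ and $(o_2,o_1,o_3)$, $j+1$ copies of $(o_3,o_1,o_2)$, and $j$ copies of each of $(o_3,o_2,o_1)$, $(o_1)$ and $(o_2)$. Let $a$ report any of these six lists, and call the profile $p$.

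Let $y^0$ give the first choice to every agent with a complete list, and $\varnothing$ to the others. This is feasible. For accounting purposes, charge $3/2$ for a seat at $o_1$ or $o_2$. Any change in an agent's outcome from $y^0$ raises her rank plus charge by at least $1/2$. Since $y^0$ leaves at most two seats at $o_1$ and $o_2$ empty, the total charge can rise by at most $3$. Hence every acceptable $y$ satisfies
\begin{equation*}
RV(y,p)\geq RV(y^0,p)+\tfrac12\left|\{a':y(a')\neq y^0(a')\}\right|-3.
\end{equation*}
Under $f(p)$, the expected number of changed outcomes is therefore at most $24\varepsilon j+6$. At least $j$ agents share the list of $a$. By fairness, her outcome differs from $y^0(a)$ with probability at most $\gamma=24\varepsilon+6/j$.

This applies to four of the six complete lists and two of the three lists of length one. Thus, in this state,
\begin{equation*}
x_1^3\geq\tfrac23(1-\gamma),\qquad x_1^1\leq\tfrac13+\tfrac23\gamma.
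\end{equation*}
Take the belief that relabels the objects in $p_{-a}$ uniformly at random. By (\ref{avg}), truthfulness for an agent with one acceptable object requires $x_1^1\geq x_1^3$. Hence $\gamma\geq1/4$, as claimed.

\subsection*{Proof of Theorem 1}

Each step treats agents symmetrically and objects symmetrically, so $f^C$ is fair and neutral. It is ex post efficient by Remark 1. We need two further properties of Step 3.

\begin{claim}
If $a$ holds $o$ and lists $o$, then she receives $o$ or a better object.
\end{claim}

\textbf{Proof.} Fewer than $q_o$ agents precede $a$ at $o$. Each time $o$ loses a seat, its highest remaining agent leaves. Hence $o$ has a seat as long as $a$ remains, and she never points to anything worse. \textbf{Q.E.D.}

\begin{claim}
Fix the priorities and $p_{-a}$. There is a set $M\subseteq\mathcal{O}$ such that, for every list of $a$, TTC gives her the first entry that belongs to $M$, and $\varnothing$ if there is none.
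\end{claim}

\textbf{Proof.} Let $M$ be the set of objects that $a$ obtains with some list. Her outcome always lies in $M\cup\{\varnothing\}$, and each member of this set is obtainable. By strategy-proofness, her outcome is the best member according to her report. \textbf{Q.E.D.}

\bigskip

We verify the conditions of Lemma 1. Fix $a$ and a state. A uniformly random list of length $\ell$ and its random completion can be generated together: draw a uniformly random complete list $\sigma=(\sigma^1,\ldots,\sigma^m)$, and take its first $\ell$ entries. Implement Step 2 by drawing a uniformly random order of all assignments of $S$ and choosing the first minimizer.

Fix $S$, this order, the completions of the other agents, and the order of agents in Step 3. The assignment $y$ of Step 2 now depends only on $\sigma$, and not on $\ell$. The same is true of the priorities and of the set $M(\sigma)$ in Claim 2. For $k\leq\ell$, agent $a$ receives $\sigma^k$ exactly when $\sigma^k$ is the first entry of $\sigma$ in $M(\sigma)$. Consequently, $x_k^{\ell}$ equals a number $x_k$ that does not depend on $\ell$.

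Suppose that the first entry of $\sigma$ in $M(\sigma)$ is $\sigma^{k+1}$, where $k\geq1$. Let
\begin{equation*}
\tilde\sigma=(\sigma^2,\ldots,\sigma^m,\sigma^1).
\end{equation*}
We show that Step 2 selects the same $y$ under $\tilde\sigma$. This is clear if $a\notin S$, so let $a\in S$. Since $\sigma^1\notin M(\sigma)$, Claim 1 implies $y(a)\neq\sigma^1$. Since $|S|\leq Q$ and the lists are complete, every minimizer under either list seats all members of $S$. Among assignments that do so, the move from $\sigma$ to $\tilde\sigma$ lowers the total rank by one if $a$ does not receive $\sigma^1$, and raises it by $m-1$ if she does. Hence the new minimizers are exactly the old minimizers that do not give $\sigma^1$ to $a$. The assignment $y$ is still the first of them.

It follows that $M(\tilde\sigma)=M(\sigma)$. The first entry of $\tilde\sigma$ in this set is at position $k$. The map $\sigma\mapsto\tilde\sigma$ is a bijection on complete lists. Averaging over $\sigma$ and the fixed draws gives $x_k\geq x_{k+1}$. By Lemma 1, $f^C$ is truthful.

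\subsection*{Proof of Theorem 2}

Let $y$ be the assignment of Step 2, and let $a\in S$. Her final rank is at most $R(y(a),\hat p_a)$. If $y(a)$ is in $p_a$, this follows from Claim 1. Otherwise, her final rank is at most $\ell_a+1\leq R(y(a),\hat p_a)$. Hence the final total rank of $S$ is at most $RV^*(\hat p_S)$.

Let $y^*$ be rank-minimizing for $p$. An agent outside $S$ has final rank at most $m+1\leq R(y^*(a),p_a)+m$. Conditioning on $S$ and applying Lemma 2 to $y^*$, we obtain
\begin{equation*}
RV(f^C(p),p)\leq RV^*(p)+\frac{\pi^2}{6}\kappa|S|+m(n-|S|).
\end{equation*}
Since $|S|=(1-\delta)n$, this is the stated bound. If $y^*$ seats everyone, then $S=\mathcal{A}$ and $RV^*(\hat p)\leq RV(y^*,\hat p)=RV^*(p)$ for every completion. This proves the last assertion.

\subsection*{Proof of Theorem 3}

\subsubsection*{Upper bound}

Write $T=(1-\delta)m$. By Theorem 2 and (\ref{trivial}), the ratio of $f^C$ is at most
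\begin{equation}
\min\{3+\delta m,\ 1+T\}. \label{fc}
\end{equation}
If $T<256$, then $1+T\leq1+16\sqrt T$. It therefore suffices to construct a fair and truthful mechanism with ratio at most $2+20\sqrt T$ when $n>Q$ and $T=mQ/n\geq256$.

Let $D=\lceil m/\sqrt T\rceil$ and $B=8D$. Since $T\leq m$, we have $D\leq2m/\sqrt T$, and so $B\leq m$. Call an agent \emph{short} if $\ell_a<D$, and \emph{long} otherwise. The mechanism has three steps, and all its random draws are independent.

\begin{description}
\item[Step A.] Complete the long lists at random. For a long agent, the object at position $k$ costs $B\lfloor(k-1)/B\rfloor$, and $\varnothing$ costs $m$. For a short agent, a listed object costs zero, $\varnothing$ costs $\ell_am/D$, and unlisted objects are forbidden. Choose an assignment of minimum total cost. To break ties, draw a uniform weight in $[0,1]$ for each agent--object pair, give $\varnothing$ weight zero, and minimize the total weight. The choice is almost surely unique. Agents who are given an object are \emph{holders}.

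\item[Step B.] Each short agent becomes \emph{active} with probability $\ell_a/(4D)$. An active agent who is not a holder becomes a \emph{claimant} of a uniformly random object on her list. The seats of each object go first to its active short holders, then to its claimants, and then to its long holders, in random order within each group. Everyone else receives $\varnothing$. Afterwards, an object that is not on its recipient's original list is replaced by $\varnothing$.

\item[Step C.] For each agent $a$, let $x_k^{\ell}$ be the probabilities that Steps A and B induce in the state given by $p_{-a}$. If $x_k^{\ell}<x_k^m$ for some $1\leq k\leq\ell<D$, then $a$ is \emph{excluded} and receives $\varnothing$. Otherwise, a long agent keeps her outcome. A short agent who has obtained her $k$th object keeps it with probability $x_k^m/x_k^{\ell_a}$, and receives $\varnothing$ with the remaining probability.
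\end{description}

The mechanism is fair and neutral. Step C uses the standard device of cancelling assignments to reach prescribed probabilities. Whether $a$ is excluded does not depend on her own report.

\begin{claim}
For Steps A and B, $x_k^{\ell}=x_k^m$ whenever $\ell\geq\max\{D,k\}$. Moreover, $1/B\geq x_1^m\geq\cdots\geq x_m^m$.
\end{claim}

\textbf{Proof.} Until the final replacement in Step B, a long list is used only through its completion. This gives the first assertion.

Fix all draws, and suppose that a complete list wins its entry $k+1$. Exchange entries $k$ and $k+1$. The cost of the object won weakly falls, and the cost of no other option falls. Step A therefore selects the same assignment, and Step B gives the same result. Since the exchange is a bijection, $x_k^m\geq x_{k+1}^m$. Finally, permuting the first $B$ entries changes no cost. Hence $x_1^m=\cdots=x_B^m\leq1/B$. \textbf{Q.E.D.}

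\bigskip

After Step C, the probability of position $k$ in a random list of any length $\ell\geq k$ is $x_k^m$ if $a$ is not excluded, and zero if she is. By Claim 3 and Lemma 1, the mechanism is truthful.

Fix $p$ and a rank-minimizing assignment $y^*$. Under $y^*$, the cost of each agent in Step A is at most $m/D$ times her rank. For an unassigned long agent, this uses $\ell_a\geq D$. Thus, for every completion, the minimum cost is at most
\begin{equation*}
C=\frac mD\,RV^*(p).
\end{equation*}
The same bound holds if one agent is removed. A short nonholder becomes a claimant with probability equal to her cost divided by $4m$. The expected number of claimants is therefore at most $C/(4m)$, with or without that agent.

\begin{claim}
If $RV^*(p)\leq DQ$, then nobody is excluded at $p$.
\end{claim}

\textbf{Proof.} Fix $a$, and run Steps A and B without her. Call an object \emph{open} if its active short holders and claimants together number fewer than its seats. The expected number of active holders is at most $Q/4$, and that of claimants is at most $C/(4m)\leq Q/4$. Since capacities are equal, the expected fraction of open objects is at least $1/2$.

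Now add $a$ with a uniformly random list of length $\ell$, where $1\leq\ell<D$, keeping all draws for the others. Draw in advance the object $o$ that she would claim. It is uniform on $\mathcal{O}$ and independent of the open set.

Suppose that $a$ is active and $o$ is open. If she is a holder, she receives a seat. If she is not, then Step A assigns the others exactly as it did without her, because it minimizes the same cost and the same weight for them. Their claims are then unchanged, and her claim to $o$ is met. Thus she receives a seat with probability at least $\ell/(8D)$.

Steps A and B use a short list only as a set, so its $\ell$ positions are equally likely. Therefore $x_k^{\ell}\geq1/(8D)=1/B\geq x_k^m$. \textbf{Q.E.D.}

\bigskip

If $RV^*(p)>DQ$, then (\ref{trivial}) bounds the ratio by $1+m/D\leq1+\sqrt T$. Suppose instead that $RV^*(p)\leq DQ$, so that nobody is excluded.

Every short agent has rank at most $\ell_a+1\leq D$. Those unassigned under $y^*$ contribute at most $RV^*(p)$ in total. The other short agents contribute at most $QD$.

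A long nonholder has rank at most her cost plus one. A long holder has rank at most her cost plus $B$, with an additional term of at most $m$ if she is denied a seat in Step B. There are at most $Q$ holders, and the number of holders who are long and denied a seat is at most the number of claimants. Thus the long agents contribute at most $C+n+QB+C/4$ in expectation.

Adding these bounds and using $n\leq RV^*(p)$, the ratio is at most
\begin{equation*}
2+\frac{5m}{4D}+\frac{9QD}{n}\leq2+\frac54\sqrt T+18\sqrt T\leq2+20\sqrt T.
\end{equation*}

\subsubsection*{Lower bound}

We may assume $d=n-Q\geq1$. Let $f$ be truthful with worst-case ratio $\lambda\geq1$, and fix $b\in\{1,\ldots,m\}$. For $h\in\{Q-1,Q\}$, define \emph{experiment} $h$ as follows. A uniformly random set of $h$ agents, called long, have uniformly random complete lists. The others, called short, have uniformly random lists of length $b$. Given the set, the lists are independent.

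Lemma 2, applied to empty lists, shows that the long agents can be seated with expected total rank at most $(1+\pi^2/6)h\leq3Q$. Giving $\varnothing$ to the short agents, we have in both experiments
\begin{equation*}
\mathbb{E}\,RV^*\leq3Q+(d+1)(b+1)\leq V,\qquad\text{where }V=3Q+4db.
\end{equation*}

Let $\beta_a$ be the symmetric belief under which a uniformly random set of $Q-1$ agents other than $a$ are long, and the remaining others are short. It describes the reports of the others both when $a$ is short in experiment $Q-1$ and when she is long in experiment $Q$.

Let $t$ be the probability that a short agent is seated in experiment $Q-1$. Let $z_k$ be the probability that a long agent receives her $k$th choice in experiment $Q$. Both are averaged over the identity of the agent. A short agent can place her $b$ objects in any prescribed set $I$ of $b$ positions and fill the other positions at random. Her report is then a uniformly random complete list. Applying (\ref{ic}) with $k=b$ under $\beta_a$, and averaging, gives
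\begin{equation}
\sum_{k\in I}z_k\leq t\qquad\text{whenever }|I|=b. \label{mimic}
\end{equation}

In experiment $Q-1$, the short agents take $(d+1)t$ seats in expectation. Hence at least $dt-1$ long agents are unassigned in expectation, and $m(dt-1)\leq\lambda V$. Since $m\leq\lambda V$,
\begin{equation}
mdt\leq2\lambda V. \label{first}
\end{equation}

Suppose $t\leq1/2$, and let $K=\min\{\lfloor b/(2t)\rfloor,m\}$, where $b/0=\infty$. Then $K\geq b$. Averaging (\ref{mimic}) over the $b$-element subsets of $\{1,\ldots,K\}$ gives $z_1+\cdots+z_K\leq Kt/b\leq1/2$. Thus, in experiment $Q$, a long agent has rank at least $K+1$ with probability at least $1/2$. Consequently,
\begin{equation}
Q\min\left\{\frac{b}{2t},m\right\}\leq2\lambda V. \label{second}
\end{equation}

If $Q/d>m$, then $\delta m<1$ and the lower bound is trivial. Otherwise, choose $b=\lceil Q/d\rceil\leq m$. Then $n/2\leq\max\{Q,d\}\leq db\leq n$, and $V\leq7n$. There are three cases.

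First, if $t>1/2$, then (\ref{first}) gives $\lambda\geq\delta m/28$.

Second, if $t\leq1/2$ and $b/(2t)\geq m$, then (\ref{second}) gives $\lambda\geq T/14$. Since $\lambda\geq1$, we have $\lambda\geq\sqrt{T/14}$.

Third, if $t\leq1/2$ and $b/(2t)<m$, then multiplying (\ref{first}) and (\ref{second}) gives
\begin{equation*}
\lambda^2\geq\frac{mQdb}{8V^2}\geq\frac{mQ}{784n}=\frac{T}{28^2}.
\end{equation*}
In each case, $\lambda\geq\min\{\delta m,\sqrt T\}/28$.

\subsection*{Proof of Theorem 4}

The upper bound follows from Theorem 1 and (\ref{fc}). For the lower bound, we may assume $n>Q$ and $m\geq12$. Let $f$ be truthful and ex post efficient, with worst-case ratio $\lambda$. Use the two experiments above with $b=1$, so that $V\leq4n$. Let $u$ be the expected fraction of long agents who are unassigned in experiment $Q$.

\begin{claim}
$z_1+\cdots+z_{12}+u\geq1/6$.
\end{claim}

\textbf{Proof.} Consider experiment $Q$. For a set $X$ of $\lfloor m/2\rfloor$ objects, let $N_X$ count the long agents whose first twelve choices all lie in $X$. Each long agent is counted independently, with probability at most $2^{-12}$. Hence $\mathbb{E}\,2^{12N_X}\leq2^Q$. There are at most $2^m\leq2^Q$ such sets. By Jensen's inequality,
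\begin{equation*}
\mathbb{E}\max_XN_X\leq\frac1{12}\log_2\left(2^m2^Q\right)\leq\frac Q6.
\end{equation*}

Given a realized assignment, draw an arc from $o$ to $o'$ if some agent assigned to $o$ prefers $o'$. Pareto efficiency rules out a cycle. We can therefore order the objects so that every arc points to an earlier object. Let $X$ consist of the first $\lfloor m/2\rfloor$ objects. They have at least $Q/3$ seats.

There are exactly $Q$ long agents. So the number of seats not occupied by long agents equals the number $U$ of unassigned long agents, and at least $Q/3-U$ long agents are seated in $X$. Each of them either has rank at most twelve or is counted in $N_X$, because no arc leaves $X$. Taking expectations gives $Q(z_1+\cdots+z_{12})\geq Q/3-Qu-Q/6$. \textbf{Q.E.D.}

\bigskip

If $u\geq1/12$, then $\lambda V\geq Qm/12$, and so $\lambda\geq(1-\delta)m/48$. Otherwise, some $z_k$ is at least $1/144$. By (\ref{mimic}), $t\geq1/144$, and (\ref{first}) gives $\lambda\geq\delta m/1152$.

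\subsection*{Proof of Proposition 4}

The number $H$ of complete lists is binomial with mean $Q$ and variance $Q/2$. By symmetry, $\mathbb{E}\max\{H-Q,0\}\leq\sqrt Q/2$. Choose $\min\{H,Q\}$ of these agents independently of their rankings, seat them optimally, and give $\varnothing$ to everyone else. By Lemma 2 applied to empty lists, and since $m^2\leq Q$,
\begin{equation*}
\mathbb{E}\,RV^*(r)\leq3Q+2Q+(m+1)\frac{\sqrt Q}{2}\leq6Q.
\end{equation*}

Fix an equilibrium. Let $t$ be the probability that an agent with one acceptable object ends up with it. For an agent with a complete list, let $z_k$ be the probability of her $k$th choice and $u$ that of $\varnothing$. All of these are averaged over agents.

An agent who accepts only $o$ can draw a uniformly random complete list with $o$ in position $k$, follow her equilibrium strategy for that list, and finally refuse anything other than $o$. Types are independent, so the behavior that she faces is the same as that faced by the imitated type. Averaging the equilibrium condition over $o$ and over agents gives $t\geq z_k$ for every $k$. The capacity constraint gives $Qt+Q(1-u)\leq Q$, that is, $u\geq t$.

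If $t\geq1/(2\sqrt m)$, then the expected rank of an agent with a complete list is at least $um\geq\sqrt m/2$. Otherwise, her first $\lfloor\sqrt m\rfloor$ choices have total probability at most $1/2$, and her expected rank is again at least $\sqrt m/2$. The expected total rank is therefore at least $Q\sqrt m/2\geq(\sqrt m/12)\,\mathbb{E}\,RV^*(r)$.

\end{document}
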